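# A Multipole Algorithm for Maximizing the Sum of Many Linear Ratios in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a sum of $p$ linear ratios with positive denominators on a full-dimensional polytope given by $m$ inequalities in a fixed number $n$ of variables. For $B$-bit integer data, we find a globally $\epsilon$-optimal solution deterministically in $(m+p+\tau)L^{O(1)}$ bit operations. Here $L=B+\log(m+p)+\log(1/\epsilon)$, the exponent depends on $n$, and $\tau$ is the least number of simplices whose union is the polytope. For a simple polytope, $\tau$ is at most a constant times the number of vertices. Neither the vertices nor the simplices are part of the input. The method also lists all the vertices in $(m+\tau)(B+\log m)^{O(1)}$ bit operations.

**Key words:** Global optimization, fractional programming, sum of linear ratios, Hilbert metric, fast multipole method, vertex enumeration.

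## 1. Introduction

A single linear ratio can be maximized on a polytope by linear programming [8]. A sum of ratios may have many local maxima, and two ratios already make the problem NP-hard when the number of variables is unrestricted [15]. Algorithms with guarantees therefore keep either the number $p$ of ratios or the number $n$ of variables small.

For small $p$, Kuno [13] branches on the values of the ratios and bounds each ratio on a trapezoid in the plane of its numerator and denominator. Approximation schemes are also known for fixed $p$ [18]. The opposite case, with few variables and very many ratios, arises in geometric optimization and computer vision [10, 12, 14]. For fixed $n$, real algebraic methods [19] run in polynomial time, and Vigneron [22] gives an approximation scheme for sums of nonnegative algebraic functions. In both, the exponent of $p$ grows with $n$. Kuno points to two further difficulties. Listing the vertices does not solve the problem, because none of them need be optimal. Moreover, his bounds deteriorate on trapezoids near the origin, where a ratio is far from linear.

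We show that for fixed $n$ the problem nevertheless costs little more than reading the ratios and writing down a triangulation of the polytope. Suppose that the polytope is full-dimensional, has $m$ constraints and is a union of $\tau$ simplices, and that the denominators are positive on it. Then a globally $\epsilon$-optimal solution can be found in $(m+p+\tau)L^{O(1)}$ bit operations, where $L$ is the sum of the coefficient length, $\log(m+p)$ and $\log(1/\epsilon)$. Expanding every ratio on every simplex would cost the product $p\tau$, and would require the simplices to be found first.

The geometric half of the algorithm also improves vertex enumeration for data of moderate bit length. For a simple polytope with $F$ vertices, the best bounds that we know in general fixed dimension are Seidel's $O(m^2+F\log m)$ [20] and Chan's $O(m\log F+(mF)^{1-1/(\lfloor n/2\rfloor+1)}\log^{O(1)}m)$ [6]. Nearly linear bounds are known up to dimension five [3, 7], and for Delaunay triangulations with a factor logarithmic in the spread of the points [17]. We obtain $m+F$ times a polynomial in $\log m$ and the coefficient length, in every fixed dimension. Unlike the bounds of Seidel and Chan, ours is not strongly polynomial.

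Our starting point is Kuno's second difficulty. We use cells on which no positive affine function varies by more than a constant factor, so that every ratio is close to a polynomial. These are balls in Hilbert's metric. Nets of such balls were used for approximate membership queries in [1, 4], and Vernicos and Walsh [21] related their volume growth to the flags of a polytope. We also borrow kernels [2], barycentric spanners [5], and the translation of moments from the fast multipole method [11]. What we add is a way to construct the net, and to sum all the ratios on it, using only exchanges between neighboring cells.

Section 2 moves the problem to a cone and outlines the algorithm. Section 3 constructs the net, and Section 4 sums the ratios on it. Section 5 proves the two complexity bounds. Section 6 discusses their limits.

## 2. Reduction to a problem on a cone

Write $x=(x_0,x_1,\dots,x_n)^T$. Let $a^j\ne0$, $c^i$ and $d^i$ be integer row vectors with entries at most $2^B$ in absolute value, where $B\ge1$. Our problem is

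$$\left|\begin{array}{ll}\text{maximize}& f(x)=\displaystyle\sum_{i=1}^p\frac{d^ix}{c^ix}\\[2mm] \text{subject to}& a^jx\ge0,\quad j=1,\dots,m,\qquad x_0=1.\end{array}\right.\tag{2.1}$$

We assume that the feasible set $X$ is bounded and $n$-dimensional, and that

$$c^ix>0,\qquad \forall x\in X,\quad i=1,\dots,p.\tag{2.2}$$

The numerators may have any sign, so minimization is included. A point $x\in X$ is *globally $\epsilon$-optimal* if $f(x)\ge\max_Xf-\epsilon$. We take $\epsilon$ to be a power of $1/2$ and put $L=B+\log(m+p)+\log(1/\epsilon)$. Let $\tau$ be the least number of simplices whose union is $X$. Throughout, $n\ge1$ is fixed, constants in $O(\cdot)$ depend only on $n$, logarithms are natural, and the machine has random access.

The set $K=\{x\mid a^jx\ge0,\ j=1,\dots,m\}$ is the cone generated by $X$, and $f$ is constant along its rays. Write $x\preceq y$ if $y-x\in K$. Let $K^*$ be the set of nonzero rows that are nonnegative on $K$. For $z\in\operatorname{int}K$, define the norm

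$$\|u\|_z=\max_j\frac{|a^ju|}{a^jz}=\min\{\lambda\mid-\lambda z\preceq u\preceq\lambda z\}.$$

It follows that

$$\|u\|_w\le\|u\|_z\ \text{ if } z\preceq w,\qquad |cu|\le(cz)\|u\|_z\ \text{ if } c\in K^*.\tag{2.3}$$

Hilbert's metric on the rays of $\operatorname{int}K$ is $h(z,w)=\log(\|z\|_w\|w\|_z)$. All distances below refer to it. We have $h(z,w)\le r$ exactly when $w$ can be scaled so that $z\preceq w\preceq e^rz$. Hence the ball $\mathcal B(z,r)=\{w\mid h(z,w)\le r\}$ is a convex cone. As is well known, $h$ is additive along line segments. Also,

$$\|w-z\|_z\le\sigma\le1/2\quad\Longrightarrow\quad h(z,w)\le\log\frac{1+\sigma}{1-\sigma}\le3\sigma.\tag{2.4}$$

Linear programming in fixed dimension [9] finds a point $o\in X\cap\operatorname{int}K$ with $O(B)$-bit coordinates in $O(m)$ operations on $O(B)$-bit numbers. Cramer's rule, applied to the vertices of $X$, gives an explicit integer $\kappa=2^{O(B)}$ such that

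$$\|v\|_o\le\kappa v_0,\qquad v_0/\kappa\le c^iv\le\kappa v_0,\qquad|d^iv|\le\kappa v_0,\qquad\forall v\in K.\tag{2.5}$$

Note also that $x\succeq e^{-R}o$ whenever $x\in X\cap\mathcal B(o,R)$.

**Lemma 2.1.** *Let $0<\sigma\le1$, and let $N$ be a set of points at mutual distances at least $\sigma$.*

(i) *Any ball of radius $r$ contains at most $(1+8e^r/\sigma)^{n+1}$ points of $N$.*

(ii) *The ball $\mathcal B(o,R)$ contains $O\big(\tau\,[(B+R+\log(1/\sigma))/\sigma]^{n+1}\big)$ points of $N$.*

*Proof:* (i) Let $z$ be the center, and scale each point $w$ so that $z\preceq w\preceq e^rz$. By (2.3) and (2.4), the scaled points are more than $\sigma/4$ apart in the norm $\|\cdot\|_z$. Comparing volumes gives the bound.

(ii) Scale each point $x$ into $X$. Write it as a convex combination $\sum_l\lambda_lv^l$ of the vertices of one of the $\tau$ simplices. Put $\gamma=\sigma e^{-R}/(5(n+1)\kappa)$. Since $v^l\preceq\kappa o\preceq\kappa e^Rx$, the point $x'=\sum_l(\lambda_l+\gamma)v^l$ satisfies $x\preceq x'\preceq(1+\sigma/5)x$.

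Classify $x$ by its simplex and by the $n+1$ integers $\lfloor(5/\sigma)\log(\lambda_l+\gamma)\rfloor$. If $x$ and $y$ are in the same class, then $h(x',y')\le2\sigma/5$, and so $h(x,y)<\sigma$. Each class thus contains at most one point. Each integer takes $O(\sigma^{-1}\log(1/\gamma))$ values. ■

Let $V(z)$ be the volume of the unit ball of $\|\cdot\|_z$. For $c\in K^*$, put

$$\Phi_c(z)=V(z)/(cz)^{n+1},$$

which depends only on the ray of $z$. We call $z$ *$\Lambda$-central for $c$ on* $Y\subset K$ if $\|v\|_z\le\Lambda\,cv/cz$ for all $v\in Y$. By (2.5), $o$ is $\kappa^3$-central for every $c^i$ on $K$.

**Lemma 2.2.** *Let $c\in K^*$ and $z,w\in\operatorname{int}K$.*

(i) $|\log\Phi_c(z)-\log\Phi_c(w)|\le(n+1)h(z,w)$.

(ii) *If $v\in K$ and $\|v\|_z=1$, then $z\preceq z+v\preceq2z$ and $V(z+v)\ge2V(z)$.*

(iii) *If $z$ is $\Lambda$-central for $c$ on $K$, then $\Phi_c(w)\le\Lambda^{n+1}\Phi_c(z)$. If $w$ is also $\Lambda$-central for $c$ on $K$, then $h(z,w)\le2\log\Lambda$.*

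*Proof:* (i) If $z\preceq w\preceq e^rz$, then $V(w)/V(z)$ and $(cw/cz)^{n+1}$ both lie in $[1,e^{(n+1)r}]$.

(ii) The order relations are immediate. The unit ball at $z+v$ contains the sum of the unit ball at $z$ and the segment from $-v$ to $v$. No chord of the unit ball at $z$ parallel to $v$ is longer than this segment. Every such chord is therefore at least doubled, and so is the volume.

(iii) The first claim follows from $w\preceq\Lambda(cw/cz)z$. The second follows by multiplying the bounds on $\|w\|_z$ and $\|z\|_w$. ■

The algorithm has three steps.

*Step 1 (covering operation).* Construct a fine net of a ball $\mathcal B(o,R)$ with $R=O(L)$, together with an approximation of the norm at each net point.

*Step 2 (summing operation).* Compute a polynomial that approximates $f$ near each net point of an inner ball.

*Step 3.* Maximize these polynomials and return the best point found.

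The difficulty in Steps 1 and 2 is that a net point has no time to inspect all the constraints or all the ratios.

## 3. Covering operation (Step 1)

Fix an integer $R\ge1$ and a number $\rho\le1/(100(n+1)R)$ whose reciprocal is a positive integer. Put $\eta=\rho/10^4$. We call a quantity *small* if it is bounded by a polynomial in $B+\log m+R+1/\rho$. Every point that we store will have small bit length.

### SKETCHES

A subset $S$ of the rows $a^1,\dots,a^m$ is a *$\sigma$-sketch at $z$* if for each $j$ there are $a\in S$ and $\lambda>0$ such that

$$|(a^j-\lambda a)u|\le\sigma(a^jz)\|u\|_z,\qquad\forall u.\tag{3.1}$$

Put $\|u\|_{z,S}=\max_{a\in S}|au|/az$.

**Lemma 3.1.** *Let $S$ be a $\sigma$-sketch at $z$. Then $S$ is an $e^r\sigma$-sketch at every point of $\mathcal B(z,r)$, and*

$$(1-2\sigma)\|u\|_z\le\|u\|_{z,S}\le\|u\|_z,\qquad\forall u.\tag{3.2}$$

*Proof:* If $z\preceq w\preceq e^rz$, then $a^jz\le a^jw$ and $\|u\|_z\le e^r\|u\|_w$. This gives the first claim. Taking $u=z$ in (3.1) gives $\lambda az\le(1+\sigma)a^jz$. Hence $\|u\|_z\le(1+\sigma)\|u\|_{z,S}+\sigma\|u\|_z$, which implies (3.2). ■

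Suppose that our points carry $21\eta$-sketches of small size. By (3.2), we can then compute in small time the distance between any two of them with error at most $\rho/50$. We can also compute in small time the volume $\tilde V(z)$ of the unit ball of $\|\cdot\|_{z,S}$, which satisfies

$$V(z)\le\tilde V(z)\le1.01\,V(z).\tag{3.3}$$

**Lemma 3.2.** *Given a $1/8$-sketch $S$ at $z$, we can find in $|S|$ times small time a basis $b^0,\dots,b^n$ with $\|b^l\|_z\le2$ in which every $u$ has coordinates at most $\|u\|_z$ in absolute value.*

*Given this basis and $0<\mu<1$, any set $T$ of constraint rows can be reduced to a subset of size $O(\mu^{-n-1})$ with the following property. For each $g\in T$, some positive multiple $g'$ of a retained row satisfies*

$$g'z=gz,\qquad|(g-g')u|\le\mu(gz)\|u\|_z,\quad\forall u.\tag{3.4}$$

*Proof:* Normalize the rows by $az=1$, and select $n+1$ independent rows of $S$. As long as exchanging a selected row for another row of $S$ multiplies the absolute determinant by more than $3/2$, make the exchange. The number of exchanges is small. Let $b^0,\dots,b^n$ be dual to the final selection. By Cramer's rule, $\|b^l\|_{z,S}\le3/2$, and so $\|b^l\|_z\le2$. The coordinates of $u$ are the values of the selected rows at $u$, so they are at most $\|u\|_z$ in absolute value.

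For the second part, map $g\in T$ to $(gb^l/gz)_l\in[-2,2]^{n+1}$. Divide this cube into cubes of side at most $\mu/(n+1)$, and retain one row from each occupied cube. ■

We call this reduction *thinning* at $z$. From now on it uses the parameters

$$\Lambda=10(n+1),\qquad H=3R+3,\qquad\mu=\frac{\eta}{2\Lambda(H+1)}.$$

A thinned set then has small size, and thinning $T$ takes $|T|$ times small time.

### ATLASES

For an integer $t$ with $0\le t\le R$, an *atlas of radius $t$* consists of the following.

(A1) A set $N\subset X\cap\mathcal B(o,t+\rho)$ containing $o$. Its points are at mutual distances at least $\rho/4$, and every point of $\mathcal B(o,t)$ is within $\rho$ of $N$.

(A2) A graph on $N$ in which two points are neighbors if their distance is at most $2$, and only if it is at most $3$. Each point is its own neighbor.

(A3) For each $z\in N$, an $\eta$-sketch $S(z)$ at $z$ obtained by thinning.

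By Lemma 2.1, the degrees are small and $|N|$ is at most $\tau$ times a small number. Every point of $\mathcal B(o,t+\rho)$ is within $2\rho$ of $N$. Since this ball is convex, we can cut a segment in it into pieces of length at most $1$ and replace the cut points by nearby points of $N$. Hence, for an integer $r\ge1$,

$$\text{two points of $N$ at distance at most $r$ are joined by at most $r$ edges.}\tag{3.5}$$

**Proposition 3.3.** *An atlas of radius $R$ can be computed in $m+\tau$ times a small number of bit operations.*

*Proof:* For radius $0$, take $N=\{o\}$ and thin all the rows at $o$. The basis is found from the full set of rows, which is a $0$-sketch. It remains to extend an atlas $N$ of radius $t<R$ to radius $t+1$ within the stated time. We do so in four stages.

*(a) Candidates.* For $z\in N$, take the basis of Lemma 3.2. List the points $u$ whose coordinates in it are multiples of $\rho/(100(n+1))$ and which satisfy $\|u-5z\|_{z,S(z)}\le4.1$. Their number is small. By (3.2) they satisfy $0.5z\preceq u\preceq9.5z$, so $h(z,u)\le\log19<2.95$.

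If $z\preceq x\preceq e^2z$, then $\|x-5z\|_z\le4$. The grid point $u$ nearest to $x$ has $\|u-x\|_z\le\rho/100$, so it is on the list and $h(x,u)\le3\rho/100$.

Scale each listed point to $u_0=1$ and round its coordinates to $O(B+R+\log(1/\rho))$ bits. Since $a^ju\ge2^{-O(B+R)}$, this can be done while moving it by at most $\rho/100$. Call the result a candidate with parent $z$. It is within $3$ of $z$, so $S(z)$ is a $21\eta$-sketch at it. Every point of $\mathcal B(o,t+1)$ is within $2$ of $N$, and hence within $\rho/25$ of a candidate.

*(b) The new net.* Discard the candidates whose computed distance from $o$ exceeds $t+1+\rho/2$. Start with $N'=N$, each old point being its own parent. Scan the remaining candidates, and add one to $N'$ if its computed distance from every point already there is at least $\rho/2$. Then join two points of $N'$ if their computed distance is at most $5/2$. As the errors are at most $\rho/50$, conditions (A1) and (A2) hold for radius $t+1$.

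Points within distance $3$ of each other have parents within distance $9$. By (3.5), each candidate therefore needs only a small number of comparisons, and the old graph identifies them.

*(c) Placing the constraints.* Write $Y=\mathcal B(o,t+1+\rho)$. For each constraint row $a$, start at $o$. Move to a neighbor in $N'$ as long as this multiplies $\tilde V(z)/(az)^{n+1}$ by at least $3/2$. By Lemma 2.2(i) there are $O(R)$ moves. Place $a$ at the final point $z$.

We claim that $z$ is $\Lambda$-central for $a$ on $Y$. Otherwise there is $v\in Y$ with $\|v\|_z=1$ and $av<az/\Lambda$. The point $z+v$ lies in $Y$, so some $w\in N'$ is within $2\rho$ of it. This $w$ is a neighbor of $z$, and Lemma 2.2 gives

$$\Phi_a(w)\ge2(1+1/\Lambda)^{-n-1}e^{-2\rho(n+1)}\Phi_a(z)\ge1.7\,\Phi_a(z).$$

By (3.3), another move would have been possible. This proves the claim.

*(d) The new sketches.* Each point of $N'$ thins the set of rows placed at it. Then, for $H$ rounds, each point replaces its set by a thinning of the union of its neighbors' sets. The bases for thinning come from the sketches already available. We show that the final set at any $y\in N'$ is an $\eta$-sketch at $y$.

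Let the constraint row $a$ be placed at $z$, and multiply $z$ by $\|y\|_z$. By centrality, and since $h(y,z)\le2R+1$, we then have

$$y\preceq z\preceq e^{2R+1}y,\qquad az\le\Lambda\,ay.$$

Put $u^k=y+2^{-k}(z-y)$ for $0\le k<H$, and $u^H=y$. These points lie in $Y$ and satisfy $y\preceq u^{k+1}\preceq u^k\preceq2u^{k+1}$. Choose multiples $z^k$ of points of $N'$ such that

$$u^k\preceq z^k\preceq e^{2\rho}u^k,\qquad z^0=z,\quad z^H=y.$$

Consecutive ones are neighbors, since their distance is at most $\log2+4\rho$.

Put $g_{-1}=a$. In round $k$, where round $0$ is the initial thinning, the point $z^k$ receives the row of which $g_{k-1}$ is a multiple. Let $g_k$ be its replacement in (3.4), and put $s_k=g_{k-1}z^k=g_kz^k$. From $z^{k+1}\preceq e^{2\rho}z^k$ we get $s_{k+1}\le e^{2\rho}s_k$. Hence

$$s_k\le e^{2\rho H}az\le2\Lambda\,ay.$$

Since $z^k\succeq y$, relations (2.3) and (3.4) give $|(g_k-g_{k-1})u|\le\mu s_k\|u\|_y$. Summing over $k=0,\dots,H$ yields

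$$|(g_H-a)u|\le\eta(ay)\|u\|_y.$$

The row $g_H$ is a positive multiple of a row in the final set at $y$, which proves (A3).

Each stage takes small time per point or per constraint. ■

The path in stage (d) explains why local exchanges suffice. Along it the norms increase while the value of the row stays bounded, so thinning errors add up without being magnified.

## 4. Summing operation (Step 2)

A constraint may reach a point along many paths without harm, but a ratio must be counted once. We therefore split each ratio among the paths, with weights that are nonnegative and that can be applied to sums of moments.

Put

$$\delta=\frac{\epsilon}{8p\kappa^4},\qquad R_0=\lceil\log(2\kappa/\delta)\rceil,\qquad M=4(n+1)\lceil R_0+1+3\log\kappa\rceil,$$

$$R=R_0+3M+2,\qquad\alpha=\frac1{100(n+1)M},\qquad\rho=\frac1{400(n+1)R}.\tag{4.1}$$

Then $R$, $M$, $1/\alpha$ and $1/\rho$ are $O(L)$, and $\rho\le\alpha/4$. In this section "small" means $L^{O(1)}$. Take an atlas $N$ of radius $R$. Let $N_0$ consist of the points of $N$ whose computed distance from $o$ is at most $R_0+1/2$. Thus $N_0\subset\mathcal B(o,R_0+1)$, and every point of $\mathcal B(o,R_0)$ is within $\rho$ of $N_0$.

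### SUCCESSORS

For a neighbor $w$ of $z\in N$, put

$$\lambda_w=\frac{\|z\|_{w,S(w)}}{1-2\eta},\qquad\hat w=\lambda_ww,\qquad t_w(c)=\frac{c\hat w}{cz}.$$

By (3.2), $z\preceq\hat w\preceq21z$. Hence $1\le t_w(c)\le21$ for $c\in K^*$. Call $w$ a *successor* of $z$ if $\lambda_w^{n+1}\tilde V(w)\ge\frac32\tilde V(z)$. A move from $z$ to a successor $w$ is *good for $c$* if $t_w(c)\le1+2\alpha$.

**Lemma 4.1.** *Let $c$ be one of the rows $c^i$.*

(i) *A sequence of moves good for $c$ that starts in $N\cap\mathcal B(o,R_0+1)$ has fewer than $M$ moves and stays in $\mathcal B(o,R-1)$.*

(ii) *If $z\in N\cap\mathcal B(o,R-1)$ has no successor $w$ with $t_w(c)\le1+\alpha$, then $z$ is $(4/\alpha)$-central for $c$ on $K$.*

*Proof:* (i) By (3.3), a good move multiplies $\Phi_c$ by at least $1.48(1+2\alpha)^{-n-1}\ge e^{1/3}$. By Lemma 2.2, $\Phi_c$ starts at no less than $e^{-(n+1)(R_0+1)}\Phi_c(o)$ and never exceeds $\kappa^{3(n+1)}\Phi_c(o)$. So there are fewer than $M$ moves, and each covers a distance of at most $3$.

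(ii) Otherwise there is $v\in K$ with $\|v\|_z=1$ and $cv<(\alpha/4)cz$. As $z+v\in\mathcal B(o,R)$, some neighbor $w$ of $z$ can be scaled so that $z+v\preceq w\preceq e^\rho(z+v)$. This scaling does not affect $\hat w$. With it,

$$e^{-\alpha/2}\le cz/cw\le\|z\|_w\le1.$$

It follows that $t_w(c)\le e^{\alpha/2}/(1-2\eta)\le1+\alpha$. Also $V(\hat w)\ge2e^{-(n+1)\alpha/2}V(z)\ge1.9V(z)$ by Lemma 2.2(ii). Hence $w$ is a successor, a contradiction. ■

For each $i$, start at $o$ and move to successors with $t_w(c^i)\le1+\alpha$ until none is available. Enter $i$ in a list $I(z)$ for every $z$ within $\lceil2\log(4/\alpha)\rceil$ edges of the final point. These points lie in a ball of radius $O(\log L)$. By Lemma 2.1(i), each $i$ is therefore entered in a small number of lists, in small time. Lemmas 4.1 and 2.2(iii), together with (3.5), show that

$$z\in N\cap\mathcal B(o,R-1),\ \ i\notin I(z)\quad\Longrightarrow\quad t_w(c^i)\le1+\alpha\ \text{ for some successor } w.\tag{4.2}$$

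### WEIGHTS

Let $J$ be the largest number of neighbors of a point, and put

$$\zeta=\frac{\epsilon}{16p\kappa^2M(J+3)},\qquad k_0=\lceil800\alpha^{-2}\log(1/\zeta)\rceil,\qquad k=Jk_0.$$

The numbers $k_0$ and $k$ are small, and $2^{-k}\le\zeta$.

For $1\le t\le21$, let $\pi(t)$ be the probability of at most $3\alpha k_0/40$ heads in $k_0$ tosses of a coin with head probability $(t-1)/20$. It is a polynomial of degree at most $k_0$ with values in $[0,1]$. By Hoeffding's inequality,

$$\pi(t)\ge1-\zeta\ \text{ for } t\le1+\alpha,\qquad\pi(t)\le\zeta\ \text{ for } t\ge1+2\alpha.\tag{4.3}$$

Order the successors of $z$, and define

$$\psi_{z,w}(c)=\pi(t_w(c))\prod_{w'<w}\big(1-\pi(t_{w'}(c))\big),\qquad\psi_{z,0}(c)=\prod_{w}\big(1-\pi(t_w(c))\big).$$

On $K^*$ these functions are nonnegative and sum to $1$. Moreover, $\psi_{z,w}(c)=\Psi_{z,w}(c)/(cz)^k$ for a homogeneous polynomial $\Psi_{z,w}$ of degree $k$.

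A second factor will replace the denominator $cz$ by $c\hat w$. For $0\le j\le M$, put $D_j=(2j+1)k$ and $E_j=D_j+k+1$. For $0<s\le1$, let

$$\beta_j(s)=s^{E_j}\sum_{l=0}^k\binom{E_j+l-1}{l}(1-s)^l.$$

For a coin with head probability $s$, this is the probability that the $E_j$-th head comes after at most $k$ tails. Thus $0\le\beta_j\le1$. If $j<M$, then $E_j+k\le3M(k+1)$. If in addition $1/s\le1+2\alpha$, then

$$1-\beta_j(s)\le\binom{E_j+k}{k+1}(2\alpha)^{k+1}\le(6eM\alpha)^{k+1}\le\zeta.\tag{4.4}$$

Define $\theta_{M,z}(i)=0$ and, for $j=M-1,\dots,0$,

$$\theta_{j,z}(i)=\mathbf 1_{I(z)}(i)\,\psi_{z,0}(c^i)+\sum_w\psi_{z,w}(c^i)\,\beta_j\big(1/t_w(c^i)\big)\,\theta_{j+1,w}(i),\tag{4.5}$$

where $w$ runs over the successors of $z$. These numbers serve only in the analysis and are never computed individually.

**Lemma 4.2.** *For every $y\in N_0$ and every $i$, we have $1-M(J+2)\zeta\le\theta_{0,y}(i)\le1$.*

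*Proof:* Consider the following random walk from $y$. At the point $z$ in step $j$, it stops with probability $\psi_{z,0}(c^i)$, and it then succeeds if $i\in I(z)$ and fails if not. Otherwise it selects a successor, $w$ being selected with probability $\psi_{z,w}(c^i)$. It then moves to $w$ with probability $\beta_j(1/t_w(c^i))$, and fails with the remaining probability. A walk that has made $M$ moves also fails. By (4.5), the probability of success is $\theta_{0,y}(i)$.

Suppose that all moves so far were good for $c^i$. By Lemma 4.1(i), fewer than $M$ have been made and $z\in\mathcal B(o,R-1)$. In the current step:

- the walk selects a move that is not good with probability at most $J\zeta$, by (4.3);
- it fails after selecting a good move with probability at most $\zeta$, by (4.4);
- it stops with $i\notin I(z)$ with probability at most $\zeta$, by (4.2) and (4.3).

If none of these events occurs in the first $M$ steps, the walk succeeds. ■

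### MOMENTS

For a homogeneous polynomial $P$ of degree $D_j$ in $n+1$ variables, define the row vector

$$\mathcal M_{j,z}[P]=\sum_{i=1}^p\theta_{j,z}(i)\,\frac{P(c^i)}{(c^iz)^{D_j+1}}\,d^i.\tag{4.6}$$

This is linear in $P$, so it is determined by its values on a small number of monomials.

**Proposition 4.3.** *In $(p+\tau)L^{O(1)}$ bit operations we can compute, for all $y\in N_0$, rational polynomials $q_y$ of small degree and bit length such that*

$$|q_y(x)-f(x)|\le\epsilon/8\quad\text{whenever }\|x-y\|_y\le1/2.\tag{4.7}$$

*Proof:* For a successor $w$ of $z$, put

$$Q_{j,z,w}(c)=\sum_{l=0}^k\binom{E_j+l-1}{l}(c\hat w-cz)^l(c\hat w)^{k-l}.$$

This polynomial is homogeneous of degree $k$, and

$$\beta_j(1/t_w(c))=\frac{(cz)^{E_j}\,Q_{j,z,w}(c)}{(c\hat w)^{E_j+k}}.$$

Substitute (4.5) into (4.6). In the terms belonging to successors, the powers of $c^iz$ cancel. Since $E_j+k=D_{j+1}+1$, we obtain the exact recurrence

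$$\mathcal M_{j,z}[P]=\sum_{i\in I(z)}\frac{\psi_{z,0}(c^i)P(c^i)}{(c^iz)^{D_j+1}}\,d^i+\sum_w\lambda_w^{-D_{j+1}-1}\,\mathcal M_{j+1,w}[P\,\Psi_{z,w}\,Q_{j,z,w}].\tag{4.8}$$

The product in the last bracket has degree $D_j+2k=D_{j+1}$, as required. Starting from $\mathcal M_{M,z}=0$, we evaluate (4.8) on all monomials for $j=M-1,\dots,0$. Each level takes $|N|+\sum_z|I(z)|$ times a small number of arithmetic operations, which is $(p+\tau)L^{O(1)}$.

For $y\in N_0$, put

$$P_x(c)=\sum_{l=0}^k(cy-cx)^l(cy)^{k-l},\qquad q_y(x)=\mathcal M_{0,y}[P_x]\,x.$$

Then $q_y$ is a polynomial in $x$ of degree at most $k+1$. Summing the geometric series gives

$$q_y(x)=\sum_{i=1}^p\theta_{0,y}(i)\left[1-\Big(\frac{c^i(y-x)}{c^iy}\Big)^{k+1}\right]\frac{d^ix}{c^ix}.$$

Let $\|x-y\|_y\le1/2$. Then $x\in K$, so each ratio is at most $\kappa^2$ in absolute value by (2.5). The power in the bracket is at most $2^{-k-1}\le\zeta$ in absolute value by (2.3). Lemma 4.2 now gives

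$$|q_y(x)-f(x)|\le p\kappa^2M(J+3)\zeta=\epsilon/16.$$

It remains to control bit lengths. On the monomial basis, each term of the first sum in (4.8), and each coefficient of the second, is a rational number of small bit length. Round each such term of the first sum, and each new moment, to a multiple of $2^{-b}$. One level multiplies earlier errors by at most $2^{L^{O(1)}}$, and there are $M$ levels. The points in (4.7) have coordinates of size $2^{O(B)}$. Hence some $b=L^{O(1)}$ keeps the additional error in $q_y$ below $\epsilon/16$. ■

## 5. Description of the algorithm

For Step 3 we use the following result of Renegar [19]. When the number of variables is fixed, the solvability over the reals of a system of rational polynomial inequalities can be decided in time polynomial in the number of inequalities, their degree and their coefficient length.

For $y\in N_0$, let

$$Z(y)=\{x\mid\|x-y\|_{y,S(y)}\le1/4\}.$$

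This polytope has a small number of constraints, and $\|x-y\|_y\le1/3$ on it. Using the decision procedure, we bisect first on the value of $q_y$. We then bisect on each coordinate, until a point of $Z(y)$ with nearly maximal value is enclosed in a sufficiently small box of side $2^{-L^{O(1)}}$. In small time, the center of the box gives a rational point $x^y$ with

$$\|x^y-y\|_y\le1/2,\qquad q_y(x^y)\ge\max_{Z(y)}q_y-\epsilon/4.\tag{5.1}$$

The complete procedure is as follows.

**algorithm** MULTIRATIO.
**begin**
&emsp;compute $o$, $\kappa$ and the parameters in (4.1);
&emsp;form the atlas of radius $0$; /\* *Step 1* \*/
&emsp;**for** $t=0,\dots,R-1$ **do** extend it by stages (a)–(d) of Proposition 3.3;
&emsp;determine $N_0$, the successors and the lists $I(z)$; /\* *Step 2* \*/
&emsp;set $\mathcal M_{M,z}:=0$ for all $z\in N$;
&emsp;**for** $j=M-1,\dots,0$ **do** compute all $\mathcal M_{j,z}$ by (4.8);
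&emsp;**for** $y\in N_0$ **do** form $q_y$ and find $x^y$ satisfying (5.1); /\* *Step 3* \*/
&emsp;choose $y$ with the largest $q_y(x^y)$, and return $x^\epsilon:=x^y/x^y_0$
**end**;

**Theorem 5.1.** *Let $n$ be fixed, let $X$ be bounded and $n$-dimensional, and assume (2.2). The algorithm MULTIRATIO returns a globally $\epsilon$-optimal solution to (2.1) in $(m+p+\tau)L^{O(1)}$ bit operations.*

*Proof:* The time bound follows from Propositions 3.3 and 4.3 and the discussion above. The returned point is feasible because every $x^y$ lies in $\operatorname{int}K$.

Let $x^*\in X$ be optimal, and put $x'=x^*+\delta o$. By (2.5), each ratio changes by at most $2\delta\kappa^4$ between $x^*$ and $x'$. Hence $f(x')\ge f(x^*)-\epsilon/4$.

Since $\delta o\preceq x'\preceq2\kappa o$, the point $x'$ lies in $\mathcal B(o,R_0)$. It is thus within $\rho$ of some $y\in N_0$, and can be scaled into $Z(y)$. By the final choice in the algorithm, (4.7) and (5.1),

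$$f(x^\epsilon)\ge q_y(x^y)-\epsilon/8\ge q_y(x')-3\epsilon/8\ge f(x')-\epsilon/2\ge f(x^*)-\epsilon.\qquad■$$

**Corollary 5.2.** *Under the same assumptions, if $X$ is simple and has $F$ vertices, the running time is $(m+p+F)L^{O(1)}$. For every $X$ with $n\ge2$, it is $(p+m^{\lfloor n/2\rfloor})L^{O(1)}$.*

*Proof:* The barycentric subdivision of a simple polytope has $n!F$ simplices. For general $X$, relax the constraints generically to obtain a simple polytope. It has $O(m^{\lfloor n/2\rfloor})$ vertices by the upper bound theorem [16]. Let the relaxation tend to zero. Along a subsequence, the simplices of the barycentric subdivisions converge to simplices whose union is $X$. Hence $\tau=O(m^{\lfloor n/2\rfloor})$. ■

Step 1 alone is enough to recover the vertices exactly.

**Theorem 5.3.** *Let $n$ be fixed, and let $X$ be bounded and $n$-dimensional. All vertices of $X$ can be listed in $(m+\tau)(B+\log m)^{O(1)}$ bit operations. If $X$ is simple and has $F$ vertices, $\tau$ may be replaced by $F$.*

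*Proof:* The coordinates of the vertices are fractions with denominators at most an explicit $G=2^{O(B)}$. Put $\delta=2^{-CB}$, where $C$ is a sufficiently large constant depending on $n$. Construct an atlas of radius $R=\lceil\log(2\kappa/\delta)\rceil=O(B)$, with $\rho=1/(100(n+1)R)$.

For each $z\in N$, use continued fractions to look for a point $v$ with $v_0=1$, with denominators at most $G$, and with all coordinates within $\sqrt\delta$ of those of $z$. There is at most one such point. Output $v$ if the rows of $S(z)$ that vanish at $v$ have rank $n$. Remove duplicates by sorting. The time bound follows from Proposition 3.3.

Suppose that $v$ is output. Each $a^jv$ is either zero or at least $G^{-n}$ in absolute value, and $a^jv\ge-n2^B\sqrt\delta$. For large $C$, the point $v$ is therefore feasible. By the rank condition, it is a vertex.

Conversely, let $v$ be a vertex. Since $v+\delta o\in\mathcal B(o,R)$, some $z\in N$ is within $\rho$ of this point, and

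$$v/4\preceq z\preceq2(v+\delta o).$$

A row $a$ vanishing at $v$ thus has $az\le2^{O(B)}\delta$, while every other constraint row has $az\ge2^{-O(B)}$. The implied constants do not depend on $C$. As $n$ independent vanishing rows determine $v$, the coordinates of $z$ are within $2^{O(B)}\delta\le\sqrt\delta$ of those of $v$. So $v$ is found at $z$.

Suppose that the rows of $S(z)$ vanishing at $v$ had rank less than $n$. They would annihilate an integer vector $u$ of $O(B)$ bits that is not a multiple of $v$. Then $\|u\|_{z,S(z)}\le2^{O(B)}$. However, some constraint row vanishing at $v$ has $|a^ju|\ge1$, so $\|u\|_z\ge2^{-O(B)}/\delta$. For large $C$ this contradicts (3.2). Hence $v$ is output. ■

## 6. Limits of the algorithm

The bound of Theorem 5.1 is nearly linear in the input size whenever $\tau=O(m+p)$ and $L$ is polylogarithmic in $m+p$. The following reduction indicates why the term $\tau$ is hard to remove. In the problem 3SUM, we are given sets $A_1,A_2,A_3$ of $s$ integers in $[1,U]$, with $U=s^{O(1)}$. We must decide whether an element of $A_1$ and an element of $A_2$ add up to an element of $A_3$.

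**Proposition 6.1.** *If (2.1) with $n=5$ and $p=4$ can be solved to accuracy $\epsilon$ in time $m^\gamma L^{O(1)}$ for some $\gamma\ge1$, then 3SUM can be solved in time $s^\gamma(\log s)^{O(1)}$.*

*Proof:* Let $\ell_l$ be the piecewise linear interpolant of $1/\xi$ at the points of $A_l$. It is convex on $\operatorname{conv}A_l$. Use the five variables $\xi_1,\xi_2,y_1,y_2,y_3$, and put $\xi_3=\xi_1+\xi_2$. Maximize

$$1/\xi_1+1/\xi_2+1/\xi_3-(y_1+y_2+y_3)$$

subject to $\xi_l\in\operatorname{conv}A_l$ and $\ell_l(\xi_l)\le y_l\le2$ for $l=1,2,3$. This is a sum of four ratios under $O(s)$ linear constraints, with $B=O(\log s)$. If $s\ge2$ and the feasible set is not full-dimensional, the extreme elements of the three sets already decide the instance.

Between consecutive points $\xi'<\xi''$ of $A_l$, we have

$$\ell_l(\xi)-1/\xi=\frac{(\xi-\xi')(\xi''-\xi)}{\xi'\xi''\xi}.$$

The maximum is therefore $0$ if the instance has a solution. If it has none, then at every feasible point some $\xi_l$ is at least $1/3$ away from $A_l$, and the maximum is at most $-1/(9U^3)$. Any $\epsilon\le1/(20U^3)$ distinguishes the two cases. ■

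We have not implemented the algorithm. The power of $L$ is large and grows with $n$, so we make no claim that it competes in practice with branch-and-bound methods such as [13, 14]. It also remains open here whether the dependence on $B$ in Theorem 5.3 can be removed from the number of arithmetic operations.
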